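# A Short Proof That the Gentle Stochastic Thermostat Is Ergodic for Harmonic Systems with Distinct Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Leimkuhler, Noorizadeh and Theil (J. Stat. Phys. 135:261–277, 2009) on the Nosé-Hoover thermostat with a noisy friction variable. For nonzero noise and a positive definite quadratic Hamiltonian with pairwise distinct normal frequencies, the theorem asserts Hörmander's condition and ergodicity on the set of states in which every normal mode is excited. In the frame that rotates with the free oscillation, the friction traces a circle in each mode, at twice the frequency of that mode. One time average separates the circles, and this replaces the recursive bracket calculation and the linear systems of the original proof. A zero-one law replaces the ergodic decomposition. It gives convergence of the time averages of locally bounded integrable observables from every initial state in that set.

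**Keywords** Ergodicity · Hypoellipticity · Hörmander's condition · Nosé-Hoover-Langevin thermostat · Parametric resonance

## 1 Introduction

A thermostat is meant to let one long trajectory stand in for the canonical ensemble. The less it disturbs the physical motion, the harder it is to prove that it does so.

Take a system with Hamiltonian $H(q,p)$, $q,p\in\mathbb R^n$, at inverse temperature $\beta$. One wants the trajectories of the thermostatted system to satisfy

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau O(q_t,p_t)\,dt=\frac{\int O\,e^{-\beta H}\,dq\,dp}{\int e^{-\beta H}\,dq\,dp}$$

for the observables $O$ of interest. Langevin dynamics achieves this by forcing every momentum with its own noise. The method of Nosé and Hoover [7, 15] uses instead a single deterministic friction variable $\xi$, and can fail to be ergodic even for one harmonic oscillator [12].

Samoletov, Dettmann and Chaplain [16] proposed a compromise in which noise acts on $\xi$ alone. Leimkuhler, Noorizadeh and Theil [13] generalized the scheme and proved that, with scalar friction, it is ergodic for harmonic systems with distinct frequencies, provided every mode is initially excited. Frank and Gottwald [4] studied its limit of strong noise. Herzog [6] proved exponential relaxation for a related model, in which the noise acts directly on the momenta.

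The proof in [13], which is the only one known to us, has two parts. The first defines two interlocking sequences of Lie brackets and computes them by induction. It shows that they span by reducing a block linear system to a Vandermonde matrix and $n$ systems of size two. The second part shows that there are only countably many ergodic measures, decomposes the Gibbs measure into them, and examines the boundaries of their supports.

We replace both parts. For the first we compute a single bracket, as in [13], to isolate the friction. All the required directions then come from one time average, formula (11) below. For the second we observe that the probability of a shift-invariant event, as a function of the starting point, agrees almost everywhere with a continuous function taking only the values 0 and 1. As in [13], we use the general theorems of Hörmander and Birkhoff. We use no result of [13].

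The tools have precedents. Generating brackets by conjugation with the free flow is classical in control theory; see Jurdjevic and Quinn [9]. Selecting one frequency by resonant averaging is standard in quantum control; see Chambrion [1]. The principle that smoothing, connectedness and an invariant measure of full support force ergodicity appears in Hairer [5] and in [13], in both cases through the ergodic decomposition. The link between invariant events and harmonic functions is described by Meyn and Tweedie [14, Sect. 17.1]. Our contribution is the short route that these ideas open to this theorem.

## 2 Equations of Motion and a Criterion for Ergodicity

Let $M,B\in\mathbb R^{n\times n}$ be symmetric and positive definite, let $H=\frac12p^TM^{-1}p+\frac12q^TBq$, and fix $\mu,\beta>0$ and $\sigma\ne0$. The thermostat is

$$dq=M^{-1}p\,dt,\qquad dp=(-Bq-\xi p)\,dt,\qquad d\xi=b\,dt+\sigma\,dW,\tag{1}$$

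where $W$ is a scalar Brownian motion and

$$b=\frac1\mu\Big(p^TM^{-1}p-\frac n\beta\Big)-\frac12\mu\beta\sigma^2\xi .$$

Write $x=(q,p,\xi)\in\mathbb R^N$, with $N=2n+1$. The generator is $L=X_0+\frac12X_1^2$, where

$$X_0=(M^{-1}p,\,-Bq-\xi p,\,b),\qquad X_1=\sigma\partial_\xi.\tag{2}$$

The augmented Gibbs measure is the probability measure

$$\pi(dx)=\rho(x)\,dx,\qquad \rho\propto e^{-\beta E},\qquad E=H+\tfrac12\mu\xi^2 .$$

Its $(q,p)$-marginal is the canonical measure.

For completeness we recall why (1) is well posed and preserves $\pi$. Let $Y$ be the field $X_0$ with $\sigma$ set to zero. Then $YE=-n\xi/\beta$ and $\operatorname{div}Y=-n\xi$, so

$$LE=-\frac{n\xi}\beta-\frac12\mu^2\beta\sigma^2\xi^2+\frac12\mu\sigma^2,\qquad L^*\rho=-\operatorname{div}(\rho Y)+\frac{\sigma^2}2\partial_\xi(\mu\beta\xi\rho+\partial_\xi\rho)=0 .$$

Since $LE$ is bounded above and $E\to\infty$ at infinity, solutions do not explode [11, Theorem 3.5]. For a non-explosive equation with smooth coefficients, a probability density satisfying $L^*\rho=0$ is invariant [2], [3, Theorem 4.9.17].

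Let $P_t$ be the transition kernel. Let $\mathbb P_x$ and $\mathbb P_\pi$ be the laws of the path $(x_t)_{t\ge0}$ started from $x$ and from $\pi$. A measurable set of continuous paths is an *invariant event* if it equals its preimage under every time shift.

**Theorem 1** *Let $U\subset\mathbb R^N$ be open and connected, with $\pi(U)=1$. Suppose that paths starting in $U$ remain in $U$, and that*

$$mP_1\text{ has a continuous density on }U\text{ for every finite measure }m\text{ on }U.\tag{3}$$

*Then the process is ergodic on $U$, in the following sense.*

(i) *Every invariant event has $\mathbb P_\pi$-probability 0 or 1.*

(ii) *For every $x\in U$ and every locally bounded, $\pi$-integrable Borel function $O$ on $\mathbb R^N$,*

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau O(x_t)\,dt=\int O\,d\pi\qquad\mathbb P_x\text{-almost surely}.\tag{4}$$

(iii) *The only invariant probability measure on $U$ is $\pi$.*

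*Proof* Let $\Gamma$ be an invariant event and put $h(x)=\mathbb P_x(\Gamma)$. By the Markov property, $h=P_1h$ and $h(x_t)=\mathbb P_\pi(\Gamma\mid x_s,\ s\le t)$. Hence $\mathbb E_\pi|h(x_t)-1_\Gamma|\to0$ by martingale convergence. By stationarity this expectation does not depend on $t$, so

$$h(x_0)=1_\Gamma=h(x_1)\qquad\mathbb P_\pi\text{-almost surely}.$$

Thus $h\in\{0,1\}$ almost everywhere. Also $(h\pi)P_1=h\pi$, because $\mathbb E_\pi[h(x_0)f(x_1)]=\mathbb E_\pi[h(x_1)f(x_1)]$ for bounded $f$.

Apply (3) to $m=h\pi$. Since $\rho$ is continuous and positive, $h$ agrees almost everywhere with a continuous function on $U$. That function takes only the values 0 and 1, so it is a constant $c$ by connectedness. Now apply (3) to $m=\delta_x$. This gives $h(x)=P_1h(x)=c$ for *every* $x\in U$.

In particular (i) holds. By Birkhoff's theorem [10], the event in (4) therefore has $\mathbb P_\pi$-probability one. This event is invariant, so it has $\mathbb P_x$-probability one for every $x\in U$, which is (ii). Finally, let $\pi'$ be an invariant probability measure on $U$. Taking expectations in (4) for bounded $O$, with initial law $\pi'$, gives $\int O\,d\pi'=\int O\,d\pi$. ∎

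For an observable that is merely integrable, (i) and Birkhoff's theorem give (4) for almost every $x$.

## 3 Hypoellipticity and Ergodicity for Distinct Frequencies

We obtain (3) from a bracket condition. Our convention is $[X,Y]=Y'X-X'Y$, where the prime denotes the Jacobian matrix.

**Definition 1** Let $\mathcal V$ be the set of finite linear combinations, with smooth coefficients, of $X_1$ and the iterated brackets $[X_i,X_j]$, $[X_i,[X_j,X_k]],\dots$, with indices in $\{0,1\}$. Let $\mathcal V(x)\subset\mathbb R^N$ be the subspace of their values at $x$. *Hörmander's condition* holds at $x$ if $\mathcal V(x)=\mathbb R^N$.

This is the parabolic form of the condition. It implies the form in [13], which also admits $X_0$ to the spanning set. By the Jacobi identity and the product rule, $\mathcal V$ is closed under brackets and $[X_0,\mathcal V]\subset\mathcal V$.

**Theorem 2** (Hörmander [8, Theorem 1.1]) *Let $Y_0,Y_1$ be smooth real vector fields and $c$ a smooth function on an open set $\Omega\subset\mathbb R^d$. If $Y_0$, $Y_1$ and their iterated brackets span $\mathbb R^d$ at each point of $\Omega$, then every distribution $u$ with $(Y_1^2+Y_0+c)u=0$ on $\Omega$ is a smooth function.*

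It is a standard consequence that (3) holds whenever Hörmander's condition holds throughout the open set $U$. Indeed, by Itô's formula the measure $u=(mP_t)(dx)\,dt$ on $(0,\infty)\times U$ solves

$$\big(\tfrac12X_1^2-(\partial_t+X_0)-\operatorname{div}X_0\big)u=0 .$$

Adding $\partial_t$ to $X_0$ changes no bracket and supplies the time direction, so $u$ is smooth by Theorem 2. For $\phi\in C_c(U)$ we get $\int\phi\,d(mP_t)=\int\phi(x)u(t,x)\,dx$ for almost every $t$. Both sides are continuous in $t$, so the identity holds at $t=1$.

The matrix $M^{-1}B$ is similar to $M^{-1/2}BM^{-1/2}$. It therefore has a basis of real eigenvectors $\varphi_1,\dots,\varphi_n$, with eigenvalues $\nu_k^2$, where $\nu_k>0$. The complex amplitudes

$$z_k=p\cdot\varphi_k+i\nu_k\,q\cdot M\varphi_k$$

define a real-linear isomorphism $(q,p)\mapsto z\in\mathbb C^n$. Since $B\varphi_k=\nu_k^2M\varphi_k$, the first two equations of (1) become

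$$\dot z_k=i\nu_kz_k-\xi\operatorname{Re}z_k.\tag{5}$$

We can now state the main theorem, which is Theorem 3 of [13].

**Theorem 3** *Let $M,B$ be symmetric and positive definite, let $\mu,\beta>0$ and $\sigma\neq0$, and assume that*

$$\nu_k\ne\nu_l\quad\text{for }k\ne l.\tag{6}$$

*Then the fields (2) satisfy Hörmander's condition at every point of*

$$U=\{(q,p,\xi):z_k\ne0\text{ for }k=1,\dots,n\},\tag{7}$$

*and the process (1) is ergodic on $U$ in the sense of (i)–(iii) of Theorem 1.*

As noted in [13], neither restriction can be removed. By (5), each subspace $\{z_k=0\}$ is invariant and all the brackets are tangent to it. Thus Hörmander's condition and (4) both fail at every point outside $U$. If $\nu_k=\nu_l$ with $k\neq l$, then $a=\operatorname{Im}(z_k\bar z_l)$ satisfies $\dot a=-\xi a$. Its sign is conserved, and ergodicity fails.

One point of notation needs care. The statement printed in [13] has $p$ for $M^{-1}p$ in the first component of $X_0$, and $q\cdot\varphi_k$ for $q\cdot M\varphi_k$ in the definition of $U$. The proof there is carried out after reduction to $M=\mathrm{Id}$, where the two formulations coincide, and (2) and (7) are what that reduction gives in the original variables. The factor $M$ is necessary: if $M\varphi_k$ is not parallel to $\varphi_k$, the printed set contains points with $z_k=0$.

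*Proof of Theorem 3* Define real-linear maps of $\mathbb C^n$ by

$$(Jz)_k=i\nu_kz_k,\qquad(Dz)_k=\operatorname{Re}z_k .$$

We identify a real-linear map $C$ with the vector field $(z,\xi)\mapsto(Cz,0)$. Then $[J,C]=CJ-JC$, and (5) says that

$$X_0=J-\xi D+b\,\partial_\xi .$$

Since $\sigma\neq0$, we have $\partial_\xi\in\mathcal V$. The bracket

$$[\partial_\xi,X_0]=-D+(\partial_\xi b)\,\partial_\xi\tag{8}$$

shows that $D\in\mathcal V$. Hence $J-X_0\in\mathcal V$, and so $\mathcal V$ is stable under $\operatorname{ad}_J=[J,\cdot\,]$.

Fix $x=(z,\xi)\in U$. The real subspace $\mathcal V(x)$ contains each $(\operatorname{ad}_J^{\,j}D)z$, and so it contains the whole curve

$$\gamma(t)=e^{-tJ}De^{tJ}z=\sum_{j\ge0}\frac{t^j}{j!}(\operatorname{ad}_J^{\,j}D)z.\tag{9}$$

Each component of this curve is a circle:

$$\gamma_l(t)=e^{-i\nu_lt}\operatorname{Re}(e^{i\nu_lt}z_l)=\tfrac12\big(z_l+\bar z_le^{-2i\nu_lt}\big).\tag{10}$$

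Let $e_k$ be the $k$th unit vector of $\mathbb C^n$. For any $w\in\mathbb C$,

$$\lim_{\tau\to\infty}\frac4\tau\int_0^\tau\operatorname{Re}\big(we^{2i\nu_kt}\big)\,\gamma(t)\,dt=w\bar z_k\,e_k.\tag{11}$$

Indeed, four times the $l$th component of the integrand is $(we^{2i\nu_kt}+\bar we^{-2i\nu_kt})(z_l+\bar z_le^{-2i\nu_lt})$. The frequencies are positive and distinct, so this product has a non-oscillating term only when $l=k$, and that term is $w\bar z_k$.

The weight in (11) is real, so the limit lies in $\mathcal V(x)$. Since $z_k\ne0$ and $w$ is arbitrary, $\mathcal V(x)$ contains the plane $\mathbb Ce_k$ for each $k$. It also contains $\partial_\xi$. This proves Hörmander's condition, and hence (3).

Finally, $U\cong(\mathbb C\setminus\{0\})^n\times\mathbb R$ is open, connected and of full measure. Along each path, (5) is a homogeneous real-linear equation for $z_k$ with continuous coefficients. A nonzero $z_k$ therefore never vanishes, and paths starting in $U$ remain there. Theorem 1 applies. ∎

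## 4 Conclusion

For positive definite harmonic systems with distinct frequencies and all modes excited, the ergodicity of the gentle thermostat follows from one bracket, one time average and a zero-one law. Formula (11) also has a physical reading as parametric resonance. A weak modulation of the friction at frequency $2\nu_k$ moves, to leading order, the $k$th mode alone, in a direction set by the phase of the modulation. This explains how one scalar noise reaches every mode, and why the frequencies need only be distinct rather than rationally independent.

The explicit circles (10) depend on the linearity of the forces. We have not addressed the conjectures in [13] on general potentials and on random skew-symmetric couplings.
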